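# Balanced Graph Partitioning with Exact Capacities and Few Extra Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to split an $n$-vertex graph into $k$ parts of at most $s=\lceil n/k\rceil$ vertices, for $2\le k<n$, while cutting little edge capacity. No finite approximation ratio is possible unless P = NP. Known algorithms for general graphs therefore let every part exceed its bound by a constant factor.

We show that almost all of this slack can be removed. In expected polynomial time we find $k+O(\log^2k)$ parts, none larger than $s$, whose cut is within a factor $O(\log s)$ of the optimum for $k$ such parts. With ratio $O(\log s\log k)$, the number of parts drops to $k+O(\log k)$.

For every fixed $\varepsilon>0$ we also find $k$ parts of size at most $(1+\varepsilon)s$, of which only $O_\varepsilon(\log^2k)$ exceed $s$, again with ratio $O(\log s)$. The results extend to vertex weights given in binary whenever a feasible partitioning exists. Theorem 13 gives the full statement.

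## 1 Introduction

Suppose that communicating tasks are to be placed on $k$ processors, each with room for $s$ tasks, and that the communication between processors should be small. Two problems have to be solved together: the communication graph must be cut cheaply, and the resulting pieces must be packed onto the processors.

Andreev and Räcke [AR06] showed that the packing problem alone rules out any finite approximation ratio. They then allowed parts of size $(1+\varepsilon)n/k$ and obtained the ratio $O(\log^{1.5}n/\varepsilon^2)$. Feldmann and Foschini [FF15] lowered the ratio to $O(\log n)$. Both algorithms may overload a constant fraction of the processors, so using their guarantee requires $\varepsilon n$ units of additional space. The running time cannot be made polynomial in $1/\varepsilon$ unless P = NP [Fel13].

This paper improves the balance guarantee. For $s=\lceil n/k\rceil\geq 2$ we obtain the last three rows of the following table. All ratios refer to the best partitioning into $k$ parts of size at most $s$, and $\varepsilon$ is fixed.

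| | parts | largest part | parts larger than $s$ | ratio |
|---|---|---|---|---|
| [AR06] | $k$ | $(1+\varepsilon)s$ | not controlled | $O(\log^{1.5}n/\varepsilon^2)$ |
| [FF15] | $k$ | $(1+\varepsilon)s$ | not controlled | $O(\log n)$ |
| here | $k$ | $(1+\varepsilon)s$ | $O_\varepsilon(\log^2k)$ | $O(\log s)$ |
| here | $k+O(\log^2k)$ | $s$ | none | $O(\log s)$ |
| here | $k+O(\log k)$ | $s$ | none | $O(\log s\log k)$ |

The third row keeps the earlier guarantees and confines the overload to polylogarithmically many parts. In the last two rows there is no $\varepsilon$, and the additional space is a fraction $O(\log^2k/k)$, respectively $O(\log k/k)$, of the total. These balance bounds are informative for large $k$. The ratio $O(\log s)$ improves on $O(\log n)$ only when $s=n^{o(1)}$.

Our algorithm first computes a list of cheap partitionings whose pieces fit into about $k$ bins *on average*. The main step, Lemma 8, turns any such list into a single partitioning. It loses a constant factor in the cut and $O(\log^2k)$ bins. The step uses the fact that superimposing two partitionings costs at most the sum of their costs and never makes packing harder.

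### 1.1 Related Work

For parts of size $2n/k$, Even, Naor, Rao and Schieber [ENRS99] obtained the ratio $O(\log n)$, and Krauthgamer, Naor and Schwartz [KNS09] obtained $O(\sqrt{\log n\log k})$. The algorithm of [FF15] solves the nearly balanced problem on trees and transfers the solution through the decomposition trees of Räcke [Räc08]. The same paper shows that exact balance is NP-hard to approximate within $n^c$, for every $c<1$, even on trees. On trees, our algorithm with $k+O(\log^2k)$ parts has a constant ratio.

The closest result with an exact size bound is due to Lee [Lee19]. He gave an $O(\log s)$-approximation for cutting a graph into any number of pieces with at most $s$ vertices each. Merging these pieces greedily gives fewer than $2k$ parts. We know of no earlier polynomial-time approximation for general graphs that respects the size bound with $k+o(k)$ parts. Our ratio $O(\log s)$, in place of $O(\log n)$, comes from Lee's idea of first reducing to small clusters.

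For bin packing, Karmarkar and Karp [KK82] achieved the additive error $O(\log^2\mathrm{OPT})$ by iterating the grouping technique of Fernandez de la Vega and Lueker [FL81]. Hoberg and Rothvoss [HR17] reduced the error to $O(\log\mathrm{OPT})$. Our rounding takes grouping, basic solutions and halving from [KK82]. There the items are fixed and the bin patterns are rounded. Here the rounding chooses the items themselves and must account for the cost of cutting them out.

The dynamic program of Lemma 4 and its use in Lemma 11 adapt those of [AR06, FF15]. We also use multiplicative weights [PST95, AHK12], and we apply the Steinitz lemma in the manner of Eisenbrand and Weismantel [EW20].

### 1.2 Basic Notations and Definitions

An instance consists of a graph $G=(V,E)$ with $n$ vertices, positive integer edge capacities, positive integer vertex weights $w$, and integers $2\le k\le n$ and $s\ge2$. All numbers may be given in binary. The *cost* of a partitioning of $V$ is the capacity of the edges between its sets. We call the sets *pieces* in intermediate partitionings and *parts* in the output. Parts may be empty.

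We assume that the instance is *feasible*, meaning that $V$ can be partitioned into $k$ parts of weight at most $s$. In particular $w(V)\le ks$. We write OPT for the least cost of such a partitioning. Unit weights with $s=\lceil n/k\rceil$ are always feasible. Put
$$q=\min\{n,s\},\qquad L=\lceil\log_2k\rceil .$$

We write $P\wedge P'$ for the common refinement of $P$ and $P'$. Its cost is at most $\mathrm{cost}(P)+\mathrm{cost}(P')$. Merging pieces never increases the cost.

Our algorithms are Las Vegas algorithms: the guarantees on the output always hold, and running times are expected times.

## 2 Hardness Results for Few Extra Parts

The reduction of [AR06] also limits how small the number of extra or overloaded parts can be.

**Theorem 1** *Suppose that a deterministic polynomial-time algorithm returns, on every feasible weighted instance, either (a) at most $k+f(k)$ parts of weight at most $s$, or (b) $k$ parts of weight at most $2s$, of which at most $f(k)$ exceed $s$. Then bin packing instances with optimum $b\ge2$ can be packed in polynomial time into $b+f(b)$ bins in case (a), and into $b+2f(b)$ bins in case (b).*

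**Proof.** Let the items be the vertices of a graph without edges, and let $s$ be the bin size. Run the algorithm for every $k$, stopping it at its time bound. The run with $k=b$ is on a feasible instance, which proves (a).

For (b), repack each overloaded part by merging its items greedily until any two of the resulting bins together exceed $s$. Four such bins would weigh more than $2s$, so at most three arise. ■

It was recently shown that, for every fixed $c$, it is NP-hard to distinguish instances that fit into $b$ bins from instances that need more than $b+c$ [OAI26]; see also [Dor26]. Thus $f$ cannot be bounded for weighted instances unless P = NP. A bound $f(k)=o(\log k)$ would improve on the guarantee of [HR17].

## 3 Algorithm and Analysis

### 3.1 Decomposing the graph

We first split the graph into small clusters, following [Lee19] and using the rounding of Călinescu, Karloff and Rabani [CKR05].

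**Lemma 2** *In expected polynomial time one can find a partitioning $Q$ of cost $O(\log q)\cdot\mathrm{OPT}$ into connected clusters with at most $2q$ vertices each.*

**Proof.** Minimize the sum of capacity times length over all pseudometrics $\ell:V^2\to[0,1]$ that satisfy
$$\sum_v(1-\ell(u,v))\le q\qquad\text{for all }u .$$
An optimal part has at most $q$ vertices, so this linear program has value at most OPT. Every ball of radius $1/2$ contains at most $2q$ vertices.

Choose a radius $\rho$ uniformly from $[1/8,1/4]$ and a random order of $V$. Assign each vertex to the first vertex within distance $\rho$ of it. This gives clusters of at most $2q$ vertices.

Consider an edge $uv$ with $\ell(u,v)\le1/4$. Only the vertices within distance $1/2$ of $u$ can capture an endpoint. Sort them by their distance to $\{u,v\}$. Suppose that the $j$-th is the first to capture an endpoint, and captures only one. Then it precedes the previous $j-1$ in the random order, and $\rho$ lies in a fixed interval of length at most $\ell(u,v)$. So the edge is cut with probability at most $8H_{2q}\,\ell(u,v)$, where $H_{2q}$ is the harmonic number. For longer edges this bound is trivial.

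Repeat until the cost is at most $16H_{2q}$ times the value of the program. Finally, split the clusters into connected components. ■

Inside each cluster we use the following form of the theorem of Räcke [Räc08].

> For a connected graph $H$ on $h$ vertices one can compute in polynomial time a distribution over polynomially many trees $T$ whose node sets contain $V(H)$. The tree capacities are capacities of cuts of $H$. For $S\subseteq V(H)$, let $\mathrm{cut}_T(S)$ be the least capacity of a set of tree edges separating $S$ from $V(H)\setminus S$. Then $\mathrm{cut}_H(S)\le\mathrm{cut}_T(S)$ for every $T$, and $\mathbb E\,[\mathrm{cut}_T(S)]\le O(\log h)\,\mathrm{cut}_H(S)$.

A *tree partitioning* is obtained by choosing one of these trees for each cluster of $Q$ and deleting some tree edges. Its pieces are the nonempty sets of graph vertices in the remaining components. Its *tree cost* is the capacity of the deleted edges.

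**Lemma 3** *Every tree partitioning costs at most $\mathrm{cost}(Q)$ plus its tree cost. Some tree partitioning $P^*$ refines an optimal solution and has tree cost $C^*=O(\log q)\cdot\mathrm{OPT}$.*

**Proof.** Within its cluster, the boundary of a piece has capacity at most that of the deleted edges incident to its component. Sum over the pieces. Every cut graph edge inside a cluster is counted twice, and every deleted tree edge at most twice. This gives the first statement.

For the second, fix a cluster $W$ and a random tree for it. For each optimal part $S$, delete a minimum cut between $S\cap W$ and $W\setminus S$. The expected deleted capacity is $O(\log q)$ times the capacity that the optimum cuts inside $W$. Choose a tree attaining at most this expectation, and sum over the clusters. ■

If $G$ is a forest, we instead take its components as the clusters and use each as its own tree. Then $\mathrm{cost}(Q)=0$ and $C^*\le\mathrm{OPT}$.

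We search through tree partitionings under a budget $C>0$. Let $m\ge1$ be a polynomial bound on the total number of edges in any choice of trees. Give a tree edge of capacity $c$ the *rounded cost* $\lfloor mc/C\rfloor$. A tree partitioning is *affordable* if its rounded cost is at most $m$. Tree cost at most $C$ implies affordability, and affordability implies tree cost at most $2C$.

Each search below succeeds whenever $P^*$ is affordable. We try $C=\frac14,\frac12,1,2,\ldots$ and stop at the first success. If $C^*\ge1$, we stop with $C\le2C^*$. If $C^*=0$, we stop at $C=\frac14$, and integrality forces tree cost zero. In either case the partitionings we find cost at most
$$\Gamma:=\mathrm{cost}(Q)+4C^*=O(\log q)\cdot\mathrm{OPT}.\tag{1}$$

One dynamic program serves for all the searches. Suppose we are given a list of *labels* $(t_j,a_j)$, with thresholds $t_j\ge0$ and vectors $a_j\in\mathbb Z_{\ge0}^d$. A *labeling* of a partitioning gives each piece $A$ a label with $w(A)\le t_j$. Its *total* is the sum of the assigned vectors.

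**Lemma 4** *Given $g\in\{0,\ldots,K\}^d$, one can find an affordable tree partitioning with a labeling of total at most $g$, or decide that none exists. The time is polynomial in the input length and in $(K+1)^d$.*

**Proof.** Root each tree. Consider a node $v$ together with the subtrees of an initial segment of its children. A partial solution deletes some edges there and labels the components not containing $v$. For components of weight zero the label is optional. The *state* of the partial solution is its rounded cost together with its total so far. For each state with cost at most $m$ and total at most $g$, we keep a solution that minimizes the weight of the component of $v$.

This loses nothing. Replacing that component by a lighter one keeps every later label valid and leaves all later states unchanged.

To add a child, combine two table entries. Either keep the connecting edge and add the two weights, or delete it, pay its rounded cost, and close the child's component with a label. At the root, close the last component in the same way.

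For each cluster take the union of the states attained by its trees. Then add up states over the clusters, one cluster at a time. Every table has at most $(m+1)(K+1)^d$ entries. Discarding labels on components of weight zero only decreases the total. ■

### 3.2 Prices and fractional solutions

Call a weight, or a piece of that weight, *tiny* if it is at most $s/k$. We measure how hard a partitioning is to pack by dual solutions of the bin packing relaxation.

**Definition 5** *A* price function *is a map $y:\{0,\ldots,s\}\to[0,1]$ that vanishes on tiny weights and satisfies $y(a)+y(b)\le y(a+b)$ whenever $a+b\le s$.*

We write $y(A)=y(w(A))$ for a piece. For a collection $P$ of pieces or weights, $y(P)$ is the sum of their prices. Three facts follow from the definition:

* A price function is nondecreasing.
* If $a\le s2^{-h}$ for an integer $h\geq0$, then $y(a)\le2^{-h}$.
* If the pieces of $P$ weigh at most $s$ and $P'$ refines $P$, then $y(P')\le y(P)$.

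**Lemma 6** *Let $P$ be a partitioning with pieces of weight at most $s$, and let $k'\ge k$. If $y(P)\le k'$ for every price function, then the pieces can be packed into $k'+O(\log k')$ bins of size $s$ in expected polynomial time.*

**Proof.** Consider the Gilmore–Gomory relaxation for the pieces that are not tiny, and let $\mathrm{LP}$ be its value. Its dual assigns a value $z_a\ge0$ to each occurring weight, subject to $z(B)\le1$ for every multiset $B$ of these weights with sum at most $s$. For an optimal $z$, define
$$y(a)=\max\{z(B):\ B\text{ has sum at most }a\}.$$
This is a price function with $y(a)\ge z_a$. Hence $\mathrm{LP}\le y(P)\le k'$.

The algorithm of [HR17, Theorem 2] packs any instance into $\mathrm{LP}+O(\log(2+\mathrm{LP}))$ bins in expected polynomial time. Apply it, and add the tiny pieces by first fit. When this opens a new bin, every existing bin holds more than $s-s/k$. There are then fewer than $k^2/(k-1)\le k+2$ existing bins. So the tiny pieces either open no bin or leave us with at most $k+2$ bins. ■

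We next meet the condition of Lemma 6 on average.

**Lemma 7** *Given the trees, one can find in polynomial time partitionings $P_1,\ldots,P_r$, each of cost at most $\Gamma$ and with pieces of weight at most $s$, such that every price function satisfies*
$$\frac1r\sum_{\tau=1}^r y(P_\tau)\le k+1 .$$

**Proof.** Let $I$ be the set of integers in $(s/k,s]$. A *pattern* is a multiset from $I$ with sum at most $s$. It has fewer than $k$ members. For $t\in I$, let $N_t(\cdot)$ count the members of weight at least $t$. For a partitioning $P$ and a pattern $B$, put
$$g_t(P,B)=N_t(P)-kN_t(B).$$
Since $w(V)\le ks$, we have $|g_t|\le k^2$.

*One step.* Let $p$ be a probability distribution on $I$. We look for a pair $(P,B)$ with
$$\sum_{t\in I}p_t\,g_t(P,B)\le\tfrac12 .\tag{2}$$
Put $z(a)=\sum_{t\in I,\,t\le a}p_t$, so that the left side equals $z(P)-kz(B)$. Let $\bar z$ be $z$ rounded up to a multiple of $1/(2k^2)$. Both functions vanish on tiny weights.

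Find $P$ minimizing $\bar z(P)$ among the affordable tree partitionings with pieces of weight at most $s$. Lemma 4 does this with $d=1$ and totals at most $2k^4$. For $0\le j\le2k^2$, the $j$-th label has value $j$, and its threshold is the largest integer $a\le s$ with $2k^2\bar z(a)\le j$.

Also find a pattern $B$ maximizing $\bar z(B)$. Only the smallest weight with each value of $\bar z$ is relevant. So this is a knapsack problem with polynomially many item types and polynomially bounded scaled profits, and it is solved by dynamic programming over profits.

Reject the budget if no $P$ exists or if $\bar z(P)>k\bar z(B)$. Rejection cannot occur when $P^*$ is affordable, because the pieces of $P^*$ that are not tiny form $k$ patterns. If the budget is not rejected, then
$$z(P)\le\bar z(P)\le k\bar z(B)\le kz(B)+\tfrac12,$$
which is (2).

*Iteration.* Start with $\omega_t=1$ for all $t\in I$, and perform $r=16k^4\lceil\log_2s\rceil$ steps. In step $\tau$, let $p$ be proportional to $\omega$ and find $(P_\tau,B_\tau)$ as above. Then multiply each $\omega_t$ by $1+g_t(P_\tau,B_\tau)/(4k^4)$.

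By (2), a step increases $\sum_t\omega_t$ by a factor of at most $1+1/(8k^4)$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain at the end
$$\frac1{4k^4}\sum_\tau g_t(P_\tau,B_\tau)-\frac r{16k^4}\ \le\ \ln\omega_t\ \le\ \ln s+\frac r{8k^4}.$$
Hence $\frac1r\sum_\tau g_t(P_\tau,B_\tau)\le1$ for every $t\in I$.

Let $y$ be a price function. Multiply these inequalities by $y(t)-y(t-1)\ge0$ and sum over $I$. The multipliers add up to $y(s)\le1$, so
$$\frac1r\sum_\tau y(P_\tau)\le\frac kr\sum_\tau y(B_\tau)+1\le k+1 .$$

The set $I$ may be exponentially large. However, $\omega$ changes value only at weights occurring in earlier pairs. It is therefore constant on each of at most $r(n+k)+1$ intervals, and its values have polynomial bit length. Thus $z$ can be evaluated in polynomial time, and the thresholds can be found by binary search. ■

### 3.3 Rounding by common refinement

The next lemma is the main step. It makes no use of the trees.

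**Lemma 8** *Let $P_1,\ldots,P_r$ be partitionings of cost at most $\Gamma$ with pieces of weight at most $s$, and let $1\le\lambda\le k$ be an integer. In polynomial time one can find a partitioning $P$ with pieces of weight at most $s$ such that $\mathrm{cost}(P)\le(1+16\lambda)\Gamma$ and, for every price function $y$,*
$$y(P)\le\frac1r\sum_\tau y(P_\tau)+\frac{10L^2}{\lambda}.$$

**Proof.** Merge pieces of $P_1$ as long as two of them together weigh at most $s$. Call the resulting sets *blocks* $U_i$. Any two blocks together weigh more than $s$, so there are at most $2k$ of them. Separating the blocks costs at most $\Gamma$.

For each block we maintain a current partitioning $R_i$ of $U_i$ and a list of *options*. An option $j$ belongs to one block $i(j)$ and consists of a partitioning $O_j$ of that block and a value $x_j>0$. Its cost $\gamma_j$ is the capacity that $O_j$ cuts inside the block. The values in each block add up to at most one. Options whose value becomes zero are discarded.

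Initially $R_i=\{U_i\}$. The options of $U_i$ are the restrictions of $P_1,\ldots,P_r$ to it, each with value $1/r$.

We track the *mass* $M=\sum_jx_j$, the *pending cost* $\sum_j\gamma_jx_j$, and, for each price function, the potential
$$\Phi(y)=\sum_i\Bigl[\Bigl(1-\sum_{j:\,i(j)=i}x_j\Bigr)y(R_i)+\sum_{j:\,i(j)=i}x_j\,y(O_j\wedge R_i)\Bigr].\tag{3}$$
Equivalently,
$$\Phi(y)=\sum_iy(R_i)-\sum_jx_j\Delta_j(y),\qquad\Delta_j(y)=y(R_{i(j)})-y(O_j\wedge R_{i(j)}).\tag{4}$$
Refinement does not increase prices and $y(U_i)\le1$, so $0\le\Delta_j(y)\le1$. At the start $M\le2k$, the pending cost is at most $\Gamma$, and $\Phi(y)\le\frac1r\sum_\tau y(P_\tau)$.

While $M>L/\lambda$, we perform a round. Its first step reduces the number of options.

**Claim 9** *If $M>L/\lambda$, one can compute new nonnegative values with the same mass, no larger pending cost and block sums at most one, of which at most $8\lambda M$ are nonzero. Every $\Phi(y)$ increases by at most $2L/\lambda$.*

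**Proof.** An *old occurrence* is a pair $(j,A)$ with $A\in R_{i(j)}$. A *new occurrence* is a pair $(j,A)$ with $A\in O_j\wedge R_{i(j)}$. For $0\le h<L$, an occurrence has *class* $h$ if
$$s2^{-h-1}<w(A)\le s2^{-h}.$$
Occurrences without a class are tiny and have price zero.

Fix one of the two kinds and a class $h$. Sort these occurrences by nondecreasing weight of their pieces. Lay them out consecutively on a line, giving $(j,A)$ an interval of length $x_j$. Cut the occupied part of the line into *segments* of length $2^h/\lambda$, the last one possibly shorter. Let $\alpha_{\sigma,j,A}$ be the fraction of the interval of $(j,A)$ that lies in segment $\sigma$. For each occurrence these fractions add up to one. We require the new values $x'$ to satisfy
$$\sum_{(j,A)}\alpha_{\sigma,j,A}\,x'_j=|\sigma|\qquad\text{for every segment }\sigma .\tag{5}$$
The present values satisfy (5).

We count these equations. Let $n_{j,h}$ be the number of occurrences of option $j$ of the fixed kind in class $h$. The pieces involved are disjoint subsets of one block, so $\sum_hn_{j,h}2^{-h}\le2$. Over all classes, the number of segments of this kind is therefore at most
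$$\sum_{h=0}^{L-1}\Bigl(1+\lambda2^{-h}\sum_jx_jn_{j,h}\Bigr)\le L+2\lambda M\le3\lambda M .$$

Minimize the pending cost subject to (5) for both kinds, the equation $\sum_jx'_j=M$, the block inequalities, and $x'\ge0$. Take an optimal vertex. At most $M$ block inequalities are tight, because they involve disjoint sets of variables. As $\lambda M>1$, the number of nonzero variables is at most
$$6\lambda M+1+M\le8\lambda M .$$

It remains to bound the change in the potential. Fix a price function, a kind and a class $h$. Let $a_\sigma$ and $b_\sigma$ be the smallest and largest weights of occurrences having a positive fraction in $\sigma$. By (5), both
$$\sum_{(j,A)}\alpha_{\sigma,j,A}\,x_j\,y(A)\qquad\text{and}\qquad\sum_{(j,A)}\alpha_{\sigma,j,A}\,x'_j\,y(A)$$
lie between $|\sigma|\,y(a_\sigma)$ and $|\sigma|\,y(b_\sigma)$. If $\sigma'$ follows $\sigma$, then $b_\sigma\le a_{\sigma'}$. All prices in the class are at most $2^{-h}$. Summing over the segments thus gives
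$$\Bigl|\sum_{(j,A)}(x'_j-x_j)\,y(A)\Bigr|\le\frac{2^h}\lambda\sum_\sigma\bigl(y(b_\sigma)-y(a_\sigma)\bigr)\le\frac1\lambda .$$
By (4), the change in $\Phi(y)$ is a signed sum of $2L$ such expressions. ■

Adopt the new values. In the second step we *buy* every option with $x_j\ge1/(16\lambda)$. This means that we replace $R_{i(j)}$ by $R_{i(j)}\wedge O_j$ and remove the option. Several options of one block may be bought.

**Claim 10** *Buying leaves mass at most $M/2$ and increases no $\Phi(y)$. The newly cut capacity is at most $16\lambda$ times the decrease in pending cost.*

**Proof.** At most $8\lambda M$ options remain, each of value less than $1/(16\lambda)$. This gives the bound on the mass. A bought option cuts new capacity at most $\gamma_j\le16\lambda\gamma_jx_j$, which gives the bound on the cost.

Let $R'_i$ be the new partitioning of block $i$, and consider the terms of (3). The unused value $1-\sum_{j:\,i(j)=i} x_j$ moves from $R_i$ to $R'_i$. The value of a bought option moves from $O_j\wedge R_i$ to $R'_i$. The value of a remaining option moves from $O_j\wedge R_i$ to $O_j\wedge R'_i$. Each move is to a refinement, so no term increases. ■

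To keep the numbers short, we end the round by rounding all remaining values down to multiples of $1/(16\lambda^2k)$. There are at most $16\lambda k$ of them. By (4), this increases $\Phi(y)$ by at most $1/\lambda$. It does not increase the mass or the pending cost.

The mass at least halves in every round. After $2L+1$ rounds it would be at most $1/k\le L/\lambda$, so there are at most $2L+1$ rounds. Each increases $\Phi(y)$ by at most $(2L+1)/\lambda$.

Let $P$ consist of the pieces of all final $R_i$. By (4),
$$y(P)\le\Phi(y)+M\le\frac1r\sum_\tau y(P_\tau)+\frac{(2L+1)^2+L}\lambda\le\frac1r\sum_\tau y(P_\tau)+\frac{10L^2}\lambda .$$
The pending cost starts at no more than $\Gamma$ and never increases. By Claim 10, all purchases together cut capacity at most $16\lambda\Gamma$. Adding the cost of separating the blocks proves the lemma. ■

### 3.4 The algorithm

For exact capacities, we compute the list of Lemma 7, round it by Lemma 8, and pack the pieces by Lemma 6 with $k'=k+1+10L^2/\lambda$. Since $k'=O(k)$, this gives
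$$k+O\Bigl(\log k+\frac{\log^2k}\lambda\Bigr)\tag{6}$$
parts of weight at most $s$, at cost at most $(1+16\lambda)\Gamma$.

We now show how to return to $k$ parts while overloading only a few of them. Fix a rational $0<\varepsilon\le1$ and put $\delta=\varepsilon/3$. A piece is *large* if it weighs more than $\delta s$, and *small* otherwise. Let $t_i=\delta s(1+\delta)^i$, and let $d$ be the least index with $t_d\ge s$. Then $d=O(\varepsilon^{-1}\log(2/\varepsilon))$. A piece has *type* $i\in\{1,\ldots,d\}$ if its weight lies in $(t_{i-1},t_i]$.

First we compute a second partitioning, as in [AR06, FF15].

**Lemma 11** *Given the trees, one can find a partitioning $P'$ of cost at most $\Gamma$, together with a packing of its large pieces into $k$ bins of size $(1+\delta)s$. The time is polynomial in the input length and in $(k/\delta)^d$.*

**Proof.** Use the labels $(t_0,0)$ and $(t_i,e_i)$ for $1\le i\le d$, where $e_i$ is the $i$-th unit vector. Call $a\in\mathbb Z_{\ge0}^d$ a *configuration* if $\sum_ia_it_i\le(1+\delta)s$. By dynamic programming, list all $g\in\{0,\ldots,\lceil k/\delta\rceil\}^d$ that are sums of $k$ configurations. Apply Lemma 4 to each of them.

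Any success gives the required packing, because large pieces cannot receive the label $(t_0,0)$.

If $P^*$ is affordable, some call succeeds. Indeed, give its small pieces the label $(t_0,0)$ and label its large pieces by their types. There are at most $k/\delta$ large pieces, and those in one optimal part form a configuration. ■

To combine the two solutions we use the Steinitz lemma [GS80]: vectors in $\mathbb R^d$ that sum to zero and have norm at most $\beta$, in any norm, can be ordered so that all partial sums have norm at most $d\beta$.

**Lemma 12** *Let $P$ have $k+e$ parts of weight at most $s$, where $0\le e=O(k)$, and let $P'$ be as in Lemma 11. Put $D=\lceil4d/\delta+1\rceil^d$. The pieces of $P\wedge P'$ can be packed into $k$ bins of size $(1+\varepsilon)s$ so that at most $eD(1+1/\delta)+1$ bins exceed $s$. The time is polynomial in the input length and in $(k/\delta)^d$.*

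**Proof.** All pieces in this proof are pieces of $P\wedge P'$. They inherit from $P$ a packing $\mathcal A$ into $k+e$ bins of size $s$. Every large piece lies inside a large piece of $P'$. So the large pieces also inherit a packing $\mathcal B$ into $k$ bins of size $(1+\delta)s$.

Describe each bin by the vector counting its large pieces of each type. Take these vectors with a plus sign for $\mathcal A$ and a minus sign for $\mathcal B$. They sum to zero and have maximum norm at most $2/\delta$.

Every nonempty family of these vectors with sum zero has a nonempty subfamily of at most $D$ vectors with sum zero. To see this, suppose the family has more than $D$ members and take a Steinitz order. The partial sums are integer points of $[-2d/\delta,2d/\delta]^d$, of which there are at most $D$. So two of the first $D+1$ partial sums coincide.

Removing such subfamilies repeatedly splits the bins into *groups* of at most $D$ bins, each with sum zero. A smallest nonempty subfamily with sum zero can be found by subset-sum dynamic programming, since all sums lie in a box with $(O(k/\delta))^d$ integer points.

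The *surplus* of a group is its number of $\mathcal A$-bins minus its number of $\mathcal B$-bins. The surpluses are integers that add up to $e$. We can therefore select at most $e$ groups with total surplus at least $e$.

Start from $\mathcal A$ and dissolve its bins in the selected groups. Their large pieces have exactly the type counts of the selected $\mathcal B$-bins. Repack them according to the vectors of those bins. Weights of one type differ by a factor of at most $1+\delta$, so each new bin weighs at most $(1+\delta)^2s\le(1+\varepsilon)s$. There are at most $eD$ new bins and at most $k$ bins altogether. Add empty bins to reach $k$.

The small pieces of the dissolved bins remain, and they weigh at most $eDs$ in total. While any is unplaced, some bin weighs less than $s$, because $w(V)\le ks$. Add small pieces to that bin until it exceeds $(1+\delta)s$ or none is left. Its final weight is at most $(1+2\delta)s$. Every bin used in this way, except possibly the last, absorbs more than $\delta s$. So at most $eD/\delta+1$ bins are used.

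Every bin that is neither new nor used for small pieces still weighs at most $s$. ■

We apply Lemma 12 to the solution (6) with $\lambda=1$, padded with empty parts if it has fewer than $k$. Then $e=O(\log^2k)$, and the result costs at most $\mathrm{cost}(P)+\mathrm{cost}(P')\le18\Gamma$.

### 3.5 Running Time

The clusters and trees are computed in expected polynomial time. The number of budgets tried is polynomial in the input length. For each budget, Lemma 7 performs $O(k^4\log s)$ steps of polynomial time.

Lemma 8 solves $O(\log k)$ explicit linear programs with at most $2kr$ variables each. Their coefficients have polynomial bit length because the values are rounded after every round. The packing of Lemma 6 takes expected polynomial time.

Only Lemmas 11 and 12 depend on $\varepsilon$. They contribute a factor $(k/\varepsilon)^{O(d)}$. Together with (1), (6) and the bound $D=2^{O(d\log(d/\delta))}$, this proves our main result.

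**Theorem 13** *Consider a graph with $n$ vertices and positive integer capacities and weights given in binary. Let $2\le k\le n$ and $s\ge2$, and put $q=\min\{n,s\}$. Assume that the graph can be partitioned into $k$ parts of weight at most $s$, and let* OPT *be the least cost of doing so.*

1. *For every integer $1\le\lambda\le k$, one can find in expected polynomial time a partitioning of cost $O(\lambda\log q)\cdot\mathrm{OPT}$ into at most $k+O(\log k+\lambda^{-1}\log^2k)$ parts, each of weight at most $s$.*

2. *For every rational $0<\varepsilon\le1$, one can find a partitioning of cost $O(\log q)\cdot\mathrm{OPT}$ into $k$ parts of weight at most $(1+\varepsilon)s$, of which at most $2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\log^2k$ weigh more than $s$. The expected time is $(k/\varepsilon)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input length.*

*All hidden constants are absolute. If the graph is a forest, the factor $\log q$ can be omitted from both cost bounds.*

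The last two rows of the table in Section 1 are the cases $\lambda=1$ and $\lambda=L$ of the first statement.

## 4 Conclusions

A logarithmic approximation for balanced partitioning needs only polylogarithmically many extra parts or, for fixed $\varepsilon$, polylogarithmically many slightly overloaded ones. For weighted graphs, Theorem 1 and [OAI26] show that neither number can be made constant unless P = NP.

We do not obtain the ratio $O(\log q)$ and $k+O(\log k)$ parts at the same time. The loss lies in Claim 9, which pays once for each size class in each round. It is also open whether the number of overloaded parts can be bounded by $\mathrm{poly}(1/\varepsilon,\log k)$.
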